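# Relevant Information Loss of the Best Linear Dimensionality Reduction in Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis (PCA) loses no information about a low-rank signal in white Gaussian noise. We show how far this extends to iid non-Gaussian noise by bounding the loss of every linear system from below. Let a scalar Gaussian signal of fixed total power be spread evenly over $n$ sensors, and let the noise be non-Gaussian with finite variance, finite differential entropy, and a density without gaps. As $n\to\infty$, the advantage of the best $M$ linear outputs over the leading principal component vanishes if and only if $M$ times the information in a single sensor does. If the noise has finite Fisher information, the loss itself vanishes only for $M=n-o(n)$. For symmetric log-concave noise with finite Fisher information, and Gaussian signals of fixed rank with power $O(1/n)$ per sensor, we determine the smallest loss up to $o(1)$. It is achieved by the leading principal components together with unprocessed sensors.

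## I. Introduction

A system which maps many sensor signals to a few outputs necessarily discards information, and it is useful only if little of the discarded part concerns the signal of interest. For a low-rank signal in white Gaussian noise this can be arranged perfectly: The components outside the signal subspace are independent of everything else, and the PCA removes exactly these. For other iid noise they are in general merely uncorrelated with the retained components, and can still help to clean them.

This leads to the following question: If the noise is not Gaussian, how many *linear* outputs are needed to do better than the PCA, and how many to lose nothing? We answer it for weak Gaussian signals observed by many sensors. One might hope that a few well-designed linear combinations suffice. Under the assumptions of Section II they do not: A linear system gains over the PCA only when it has so many outputs that simply forwarding individual sensors would gain as well. For symmetric log-concave noise with finite Fisher information, forwarding sensors along with the leading components is even asymptotically optimal.

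The information-theoretic analysis of the PCA goes back to Linsker [1] and Plumbley [2]. Geiger and Kubin [3] extended it to noise which is "more Gaussian" than the observation, and later treated decimation filters in Gaussian noise [4]. Their bounds on the loss are upper bounds. That non-Gaussian noise calls for a nonlinearity in front of the PCA is also known, e.g., from spiked matrix models [5].

Closest to our lower bounds is Zamir's inequality for the Fisher information after a linear system [6], whose equality cases are discussed in [7], and its entropic counterpart [8]. In our model these inequalities do not exclude a vanishing loss even for one output. Quantitative improvements are available for a single sum or weighted sum [9]–[12]. We need one which holds for all matrices, with a growing number of rows. We obtain it by adapting the variational method of [9], [10], and we sharpen it with a symmetric version of a Stein kernel estimate of Chen and Klartag [13].

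We define the problem in Section II and derive bounds for linear systems in Section III. Section IV contains the main results, and Section V gives examples, two of which show that neither symmetry nor log-concavity can be dropped from the exact solution. Proofs are collected in the Appendix.

## II. A Definition of the Smallest Linear Information Loss

We start with the signal model
$$\mathbf X=\mathbf S+\mathbf N,\qquad \mathbf S=V\Theta ,$$
where $V$ is an $(n\times d)$-matrix of rank $d$ with rows $v_i^T$, and where $\Theta$ is a standard Gaussian vector unless stated otherwise. The noise is independent of $\Theta$. Its components are iid copies of a random variable (RV) $N$ with density $f$, zero mean, unit variance, and finite differential entropy. Information is measured in nats.

Following [2], [3], the relevant information loss of a system with output $\mathbf Y$ is
$$L_{\mathbf S}(\mathbf X\to\mathbf Y)=I(\mathbf S;\mathbf X)-I(\mathbf S;\mathbf Y).$$
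Since $\mathbf X$ has covariance matrix $VV^T+I$, its $d$ leading principal components are equivalent to $V^T\mathbf X$. The remaining eigenvalues coincide, so further components can be chosen arbitrarily.

**Definition 1 (Smallest Linear Loss).** We write
$$L_{\rm PCA}=L_{\mathbf S}(\mathbf X\to V^T\mathbf X),\qquad L^*(M)=\inf_{A\in\mathbb R^{M\times n}}L_{\mathbf S}(\mathbf X\to A\mathbf X).$$

The matrix $A$ may depend on $V$ and $f$. Only its row space matters, so we take its at most $M$ rows to be orthonormal. Its *leverages* $p_i=(A^TA)_{ii}$ satisfy $0\le p_i\le1$ and $\sum_ip_i\le M$. We put $q_i=1-p_i$.

We call the signal *weak* if $\|v_i\|^2\le\gamma/n$ for all $i$. In the *equal-gain model*, $d=1$ and $v_i=\sqrt{\gamma/n}$. In all limits $n\to\infty$, while $d$, $f$, and $\gamma>0$ are fixed.

**Definition 2.** The noise is *gap-free* if $f$ vanishes outside an open interval on which $1/f$ is locally integrable.

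All unimodal densities and all continuous positive densities are gap-free.

The score of a density $f$ is $-\nabla\ln f$, and the Fisher information matrix $\mathsf F(\mathbf U)$ of an RV is the second moment of its score. We denote the Fisher information of $N$ by $F\in[1,\infty]$, with $F=1$ only for Gaussian noise. The letter $Z$ always stands for an independent standard Gaussian RV. Let $f_t$, $\rho_t$, and $F_t$ be the density, score, and Fisher information of $N^{(t)}=N+\sqrt tZ$, and let
$$\Delta(t)=h(N^{(t)})-h(N).$$
Thus $\Delta(\|v_i\|^2)=I(\mathbf S;X_i)$ is the relevant information in the $i$-th sensor, and $I(\mathbf S;\mathbf X)\le\sum_i\Delta(\|v_i\|^2)$ is finite.

We use three known results. The first is de Bruijn's identity [14]: If $\mathbf U$ has a density and finite covariance, then
$$h(\mathbf U+\sqrt t\mathbf Z)-h(\mathbf U)=\frac12\int_0^t\operatorname{tr}\mathsf F(\mathbf U+\sqrt s\mathbf Z)\,ds,\tag{1}$$
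and the score of $\mathbf U+\sqrt s\mathbf Z$ equals $\mathrm E[\mathbf Z|\mathbf U+\sqrt s\mathbf Z]/\sqrt s$. Since $F_t$ increases to $F$ as $t\downarrow0$, it follows that
$$tF_t\le2\Delta(t)\le tF,\qquad \lim_{t\to0}\Delta(t)=0.\tag{2}$$
The second is Efroimovich's inequality [15] (see also [16]): If $\mathbf U$ is independent of $\Theta$ and has a smooth positive density with finite Fisher information, then
$$I(\Theta;B\Theta+\mathbf U)\le\tfrac12\ln\det\left(I+B^T\mathsf F(\mathbf U)B\right).\tag{3}$$
The third is the formula [17, Sec. 4.4]
$$F=\sup_{\varphi\in C_c^\infty}\frac{(\mathrm E\varphi'(N))^2}{\mathrm E\varphi(N)^2},\tag{4}$$
which also holds for $F=\infty$.

## III. Properties of Linear Systems in Non-Gaussian Noise

We first analyze how much Fisher information passes through a linear system. To this end we need the following

**Definition 3.** Functions $(g,\zeta)$ form a *Stein pair* for an RV $U$ if $g(U)$ and $\zeta(U)$ are square integrable, $\mathrm Eg(U)=1$, and
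$$\mathrm E[g(U)\chi'(U)]=\mathrm E[\zeta(U)\chi(U)]$$
for all bounded smooth $\chi$ with bounded derivative.

If $U$ has finite Fisher information and score $\rho$, then $(1,\rho)$ is a Stein pair. Convex combinations of Stein pairs are Stein pairs.

**Lemma 1.** *Let $\mathbf U$ consist of $n$ iid copies of an RV with smooth positive density, score $\rho$, Fisher information $F_U<\infty$, and Stein pair $(g,\zeta)$. Then $A^T\mathsf F(A\mathbf U)A\preceq\operatorname{diag}(w_1,\dots,w_n)$, where*
$$w_i=\mathrm E(p_i\rho+q_i\zeta)^2+p_iq_i\left(F_U\operatorname{Var}g+(\mathrm Eg\rho)^2\right).\tag{5}$$

*Proof:* See Appendix.

The pair $(1,\rho)$ recovers Zamir's inequality $\mathsf F(A\mathbf U)\preceq F_UI$. A pair with $\zeta(x)\approx x$ shows, in contrast, that a unit-variance sensor of small leverage contributes little more than it would in Gaussian noise. The function $g$ belonging to $\zeta(x)=x$ is the Stein kernel, whose variance we bound next.

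**Lemma 2.** *Let $e^{-\psi}$ be a smooth, even density with unit variance, Fisher information $F_\psi$, and $0\le\psi''\le C$ for some $C$. Its Stein kernel $\tau(x)=e^{\psi(x)}\int_x^\infty ye^{-\psi(y)}dy$ satisfies*
$$\operatorname{Var}\tau\le\tfrac12\left(1-F_\psi^{-2}\right)\le1-F_\psi^{-1}.$$

*Proof:* See Appendix.

Without symmetry, [13] gives $\operatorname{Var}\tau\le1$. We follow their integration by parts, but improve the spectral gap for even functions and retain the term involving $\psi''$. We can now state the bound on which all our converse results rest.

**Proposition 1 (Upper Bound for Linear Systems).** *For all $n$, $V$, $A$, and $t>0$,*
$$I(\mathbf S;A\mathbf X)\le M\Delta(t)+\frac12\ln\det\Big(I+\sum_iw_iv_iv_i^T\Big)\tag{6}$$
*holds with either of the following choices.*

1) *If the noise is gap-free, then for every $\varepsilon>0$ there is a finite $b=b(f,\varepsilon)$ such that, for every $\lambda\in[0,1]$, one may take*
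$$w_i=(1-\lambda q_i)F_t+\lambda q_i(1+\varepsilon)+2\lambda^2bF_tp_iq_i .$$
2) *If $f$ is symmetric and log-concave, one may take $w_i=p_iF_t+q_i$.*

*Proof:* See Appendix.

Note that smoothing the noise costs $M\Delta(t)$ rather than $n\Delta(t)$. This step, which is in the spirit of [8], allows us to treat noise with infinite Fisher information.

For the opposite direction, let $T\subseteq\{1,\dots,n\}$, and let
$$\mathbf Y_T=\left(V^T\mathbf X,\ (X_i)_{i\in T}\right)$$
consist of the leading principal components and $|T|$ unprocessed sensors.

**Lemma 3.** *We have $I(\mathbf S;V^T\mathbf X)\ge\frac12\ln\det(I+V^TV)$. For a weak signal and any fixed finite $\kappa\in(0,F]$, uniformly in $T$ and $V$,*
$$I(\mathbf S;\mathbf Y_T)\ge\frac12\ln\det\Big(I+V^TV+(\kappa-1)\sum_{i\in T}v_iv_i^T\Big)-o(1).$$

**Lemma 4.** *If $\Theta$ is scalar and $X_i=\sqrt t\,\Theta+N_i$, then*
$$I(\Theta;X_1,\dots,X_m)\ge\frac{m\Delta(t)}{2+4m\Delta(t)} .$$

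*Proofs:* See Appendix.

## IV. Optimality of the PCA among Linear Systems

We now show that additional outputs are of no use unless there are many of them.

**Theorem 1.** *Let the noise be gap-free. For every $\varepsilon>0$ there is a constant $C=C(f,\varepsilon)$ such that for every $n$, every weak signal, and every $M\ge d$,*
$$0\le L_{\rm PCA}-L^*(M)\le\varepsilon\gamma+CM\Delta(\gamma/n).$$

This conclusion is not tied to Gaussian signals:

**Corollary 1.** *If $\Theta$ has zero mean and a density which is at most $C_0$ times the standard Gaussian one, then Theorem 1 holds with the right-hand side replaced by $C_0(\varepsilon\gamma+2CM\Delta(\gamma/n))$.*

*Proofs:* See Appendix.

Returning to Gaussian $\Theta$, we find that the condition suggested by Theorem 1 is also necessary.

**Theorem 2 (Thresholds).** *Consider the equal-gain model with gap-free, non-Gaussian noise, and let $1\le M=M_n\le n$.*

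1) $L_{\rm PCA}\to\frac12\ln\frac{1+\gamma F}{1+\gamma}\in(0,\infty]$.
2) $L_{\rm PCA}-L^*(M)\to0$ *if and only if* $M\,I(\mathbf S;X_1)\to0$.
3) *If $F<\infty$, then $L^*(M)\to0$ if and only if $M/n\to1$.*

*Proof:* See Appendix.

For $F<\infty$, (1) gives $\Delta(t)\sim Ft/2$. Hence all systems with $o(n)$ outputs lose asymptotically at least as much as the PCA, and no fixed fraction of the dimensions can be dropped for free.

This settles, in the present setting, the role of the Gaussianity hypothesis in [3, Thm. 2]. For white noise and a signal of rank at most $M$, the Gaussian terms in [3, Lem. 1 and Def. 2] cancel, and the loss of the PCA equals
$$J(\tilde{\mathbf N}_c|\tilde{\mathbf N}_M)-J(\mathbf Y_c|\mathbf Y_M)$$
in the notation of that paper. The hypothesis is that this difference is not positive. By part 3), it fails for all large $n$ whenever $F<\infty$ and $M/n$ stays below a constant less than one. No other linear system can restore the conclusion.

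The obstacle is linearity. If $F<\infty$, the nonlinear $d$-dimensional statistic in the proof of Lemma 3, with $T=\{1,\dots,n\}$, has arbitrarily small loss for large $n$.

We finally determine the whole trade-off between outputs and loss.

**Theorem 3 (Exact Loss).** *Let $f$ be symmetric and log-concave with $F<\infty$, and let*
$$\Phi(M)=\max_{p\in[0,1]^n,\ \sum_ip_i\le M}\ \frac12\ln\det\Big(I+\sum_i\big(1+(F-1)p_i\big)v_iv_i^T\Big).$$
*For all $n$, $V$, and $A\in\mathbb R^{M\times n}$ we have $I(\mathbf S;A\mathbf X)\le\Phi(M)$. For weak signals, uniformly in $d\le M\le n$,*
$$L^*(M)=\Phi(n)-\Phi(M)+o(1),$$
*and this value is attained up to $o(1)$ by an output $\mathbf Y_T$ with $|T|\le M-d$. In the equal-gain model with $M/n\to\alpha$,*
$$L^*(M)\to\frac12\ln\frac{1+\gamma F}{1+\gamma(1-\alpha+\alpha F)} .\tag{7}$$

*Proof:* See Appendix.

The concave program defining $\Phi$ has the form of the relaxation of sensor selection in [18]. Here it bounds all linear systems, including those which mix the sensors.

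## V. Examples

All examples use the equal-gain model.

### A. Laplacian noise

Here $F=2$, so (7) becomes $\frac12\ln\frac{1+2\gamma}{1+\gamma+\alpha\gamma}$. For large $\gamma$, the PCA loses about half a bit. The best linear system with $n/2$ outputs still loses about $\frac12\log_2\frac43\approx0.21$ bit.

### B. Uniform noise

Here $F=\infty$. With $\beta_t(x)=\Pr(|x+\sqrt tZ|\le\sqrt3)$ we have $\Delta(t)=-\frac1{2\sqrt3}\int\beta_t\ln\beta_t\,dx$. Rescaling at the two edges shows that $\Delta(t)/\sqrt t$ has a finite positive limit as $t\to0$. By Theorem 2, the PCA is asymptotically optimal exactly for $M=o(\sqrt n)$.

We can say more. Part 2) of Proposition 1 with $t=M^{-2}$ gives $M\Delta(t)=O(1)$ and, by (2), $F_t=O(M)$. Hence
$$I(\mathbf S;A\mathbf X)\le\tfrac12\ln(1+M^2/n)+O(1).$$
Conversely, the midrange of $M$ sensors equals $\sqrt{\gamma/n}\,\Theta$ plus independent noise of variance $6/((M+1)(M+2))$. It thus carries at least $\frac12\ln(1+\gamma M^2/(6n))$ nats. Applying both bounds for $M$ and for $n$ outputs yields, uniformly in $1\le M\le n$,
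$$L^*(M)=\ln\frac{n}{M+\sqrt n}+O(1),$$
where the $O(1)$ term depends only on $\gamma$.

### C. Skewed or bimodal noise

Add the sensors in blocks of size $k$. The normalized sums again follow the equal-gain model, now with $M=n/k$ sensors. Let $F^{(k)}$ be the Fisher information of their noise. By Lemma 3, the bound $I(\mathbf S;A\mathbf X)\le\Phi(M)$ fails for large $n$ if
$$k(F^{(k)}-1)>F-1.\tag{8}$$

Standardized Gumbel noise is log-concave with $F-1=\pi^2/6-1<0.6450$, squared skewness $\kappa_3^2>1.2985$, and excess kurtosis $\kappa_4=2.4$. By [12, Lem. 1.3], $F^{(k)}-1\ge\kappa_3^2/(2k+\kappa_4)$. For $k=200$ the left-hand side of (8) exceeds $0.6453$. Thus symmetry cannot be dropped from Theorem 3.

Now let $N=\sqrt{1-\delta^2}B+\delta Z$ with $B$ uniform on $\{-1,1\}$. Then $F\le\delta^{-2}$. As $\delta\to0$, the Gaussian part of a pair sum can be recovered with vanishing error, so $F^{(2)}\sim\delta^{-2}$. Hence (8) holds for $k=2$ and small $\delta$, and log-concavity cannot be dropped either.

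## VI. Conclusion

We bounded the relevant information loss of all linear systems in iid non-Gaussian noise from below. In the equal-gain model with gap-free noise, the information in one sensor determines how many outputs are needed to improve on the PCA. For weak signals in symmetric log-concave noise with finite Fisher information, the leading principal components and unprocessed sensors form an asymptotically optimal system.

We have not treated densities with gaps, and Theorems 2 and 3 are proved only for Gaussian signals. The exact trade-off for skewed or multimodal noise, where mixing sensors can pay, also remains open.

## Appendix

### A. Proof of Lemma 1

Fix $u\in\mathbb R^n$, and let $Q=I-A^TA$ and $\bar g=g-1$. For $\varphi\in C_c^\infty$ put $\chi(x)=\varphi(Ax)$. Since $Q\nabla\chi=0$,
$$\mathrm E[(Au)^T\nabla\varphi(A\mathbf U)]=\sum_i\mathrm E\Big[\Big(u_i+\sum_jQ_{ij}u_j\bar g(U_j)\Big)\partial_i\chi(\mathbf U)\Big].$$
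We integrate by parts in $U_i$, using the Stein pair for the term $j=i$, where $Q_{ii}=q_i$. The right-hand side becomes $\mathrm E[\varphi(A\mathbf U)R]$ with
$$R=\sum_iu_i\big(p_i\rho(U_i)+q_i\zeta(U_i)\big)+\sum_{i\ne j}Q_{ij}u_j\bar g(U_j)\rho(U_i).$$
Thus the inner product of $Au$ with the score of $A\mathbf U$ is $\mathrm E[R|A\mathbf U]$, and $u^TA^T\mathsf F(A\mathbf U)Au\le\mathrm ER^2$.

The functions $\rho$, $\zeta$, and $\bar g$ have zero mean. Hence terms of $R$ which involve different sets of indices are orthogonal, and
$$\mathrm ER^2=\sum_iu_i^2\,\mathrm E(p_i\rho+q_i\zeta)^2+\sum_{i\neq j}Q_{ij}^2\left(u_j^2F_U\operatorname{Var}g+u_iu_j(\mathrm Eg\rho)^2\right).$$
Finally, $2u_iu_j\le u_i^2+u_j^2$, and $Q^2=Q$ gives $\sum_{i:\,i\ne j}Q_{ij}^2=q_j-q_j^2=p_jq_j$. This completes the proof. ∎

### B. Proof of Lemma 2

Expectations are taken w.r.t. $e^{-\psi}$. The function $\tau$ is even and satisfies
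$$\mathrm E[\tau\chi']=\mathrm E[x\chi],\qquad \mathrm E\tau=1,\qquad \tau\psi'=x+\tau'.\tag{9}$$
Differentiating the last identity and multiplying by $\tau$ gives
$$\tau^2\psi''=\tau\tau''-x\tau'-\tau'^2+\tau.\tag{10}$$
Let $u=\tau-1$ and $w(x)=\tau(x)^{-1}e^{\psi(x)}\int_x^\infty ue^{-\psi}$. Since $u$ is even with zero mean, $w$ is odd. Moreover, $u=xw-\tau w'$.

For $x,y\ge0$ we have
$$\psi(y)-\psi(0)\le\psi(x+y)-\psi(x)\le C(xy+y^2/2).$$
It follows that $\tau\ge1/C$ and that $\tau$ and $w$ grow at most linearly. By the identities above, $\tau'$, $\tau''$, and $w'$ grow at most polynomially. As $e^{-\psi}$ has exponential tails, all integrations by parts below are justified.

*Step 1.* Let $r=\tau/x-\tau'/2$. Since $w(0)=0$, the functions $rw$ and $rw^2$ are smooth. Expanding $\mathrm E(\tau w'-rw)^2\ge0$ and applying (9) to $\chi=rw^2$ gives
$$\mathrm E[\tau^2w'^2]\ge\mathrm E[(xr-\tau r'-r^2)w^2].$$
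By direct computation and (10),
$$xr-\tau r'-r^2=\tau-\frac{x\tau'}2+\frac{\tau\tau''}2-\frac{\tau'^2}4=\frac\tau2+\frac{\tau^2\psi''}2+\frac{\tau'^2}4\ge\frac\tau2 .$$
Thus $\mathrm E[\tau^2w'^2]\ge\frac12\mathrm E[\tau w^2]$.

*Step 2.* Squaring $u=xw-\tau w'$ and applying (9) to $\chi=xw^2$ yields
$$\mathrm Eu^2=\mathrm E[\tau w^2]+\mathrm E[\tau^2w'^2]\ge\tfrac32\mathrm E[\tau w^2].$$
Applying (9) to $\chi=uw$ yields $\mathrm Eu^2=\mathrm E[\tau w\tau']$. By the Cauchy–Schwarz inequality,
$$(\mathrm Eu^2)^2\le\mathrm E[\tau w^2]\,\mathrm E[\tau\tau'^2]\le\tfrac23\mathrm Eu^2\;\mathrm E[\tau\tau'^2].$$
Therefore $\mathrm E[\tau\tau'^2]\ge\frac32\operatorname{Var}\tau$.

*Step 3.* Multiply (10) by $\tau$ and apply (9) to $\chi=\tau\tau'$. With Step 2,
$$\mathrm E[\tau^3\psi'']=\mathrm E\tau^2-2\mathrm E[\tau\tau'^2]\le1-2\operatorname{Var}\tau .$$
We also have $\mathrm E\psi''=F_\psi$ and $\mathrm E[\tau\psi'']=\mathrm E[x\psi']=1$. Hölder's inequality gives $1\le F_\psi^2\,\mathrm E[\tau^3\psi'']$, which proves the first bound. The second follows from $F_\psi\ge1$. ∎

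### C. Proof of Proposition 1

Let $\mathbf N^{(t)}=\mathbf N+\sqrt t\mathbf Z$. Lemma 1 with the pair $(1,\rho_s)$ gives $\operatorname{tr}\mathsf F(A\mathbf N^{(s)})\le MF_s$. Since $A\mathbf Z$ is standard Gaussian, (1) implies $h(A\mathbf N^{(t)})-h(A\mathbf N)\le M\Delta(t)$. Adding independent noise increases differential entropy, so
$$I(\mathbf S;A\mathbf X)\le h(A\mathbf S+A\mathbf N^{(t)})-h(A\mathbf N)\le M\Delta(t)+I(\Theta;AV\Theta+A\mathbf N^{(t)}).$$
By (3) and Lemma 1, (6) holds with the weights (5) of any Stein pair for $N^{(t)}$. It remains to choose the pair.

1) The function $k(x)=\int_x^\infty yf(y)dy$ is absolutely continuous and non-negative, and it integrates to $\mathrm EN^2=1$. It tends to zero at both ends of the interval in Definition 2. Hence, for $\eta>0$, the function $(k-\eta)_+$ has compact support in this interval, and its integral $c_\eta$ tends to one as $\eta\to0$. Choose $\eta$ with $c_\eta^{-2}\le1+\varepsilon$, and put
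$$g=\frac{(k-\eta)_+}{c_\eta f},\qquad \zeta(x)=\frac{x\,\mathbb 1\{k(x)>\eta\}}{c_\eta}.$$
Then $(gf)'=-\zeta f$, $\mathrm Eg=1$, and $\mathrm E\zeta^2\le1+\varepsilon$. Furthermore, $b=\operatorname{Var}g$ is finite because $1/f$ is locally integrable. So $(g,\zeta)$ is a Stein pair for $N$.

The conditional expectations $g_t,\zeta_t$ of $g(N),\zeta(N)$ given $N^{(t)}$ form a Stein pair for $N^{(t)}$, with $\operatorname{Var}g_t\le b$ and $\mathrm E\zeta_t^2\le1+\varepsilon$. We insert the pair $(1-\lambda)(1,\rho_t)+\lambda(g_t,\zeta_t)$ into (5). By convexity, the first term is
$$\mathrm E\big((1-\lambda q_i)\rho_t+\lambda q_i\zeta_t\big)^2\le(1-\lambda q_i)F_t+\lambda q_i(1+\varepsilon).$$
By the Cauchy–Schwarz inequality, the second is at most $2\lambda^2bF_tp_iq_i$.

2) The density $f_t$ is smooth, even, and log-concave, with variance $\sigma^2=1+t$ and $(-\ln f_t)''\le1/t$. Let $\tau$ be the Stein kernel of $N^{(t)}/\sigma$. Then $g(x)=\tau(x/\sigma)$ and $\zeta(x)=x/\sigma^2$ form a Stein pair for $N^{(t)}$. Lemma 2 gives $F_t\operatorname{Var}g\le F_t-\sigma^{-2}$, and $\mathrm Eg\rho_t=0$ by symmetry. Since $\mathrm E\rho_t\zeta=\mathrm E\zeta^2=\sigma^{-2}$, the weight (5) is at most
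$$\sigma^{-2}+(p_i^2+p_iq_i)(F_t-\sigma^{-2})=p_iF_t+q_i\sigma^{-2}\le p_iF_t+q_i .\qquad∎$$

### D. Proof of Lemma 3

We use that every estimate of $\Theta$ from $\mathbf Y$ with error $e$ gives $I(\Theta;\mathbf Y)\ge-\frac12\ln\det\mathrm E[ee^T]$. The estimate $(I+V^TV)^{-1}V^T\mathbf X$ proves the first claim.

Let $\kappa<F$. By (4) and scaling, there is a $\varphi\in C_c^\infty$ with $\mathrm E\varphi'(N)=\kappa$ and $\mathrm E\varphi(N)^2\le\kappa$. The statistic
$$\mathbf U=\sum_{i\notin T}v_iX_i+\sum_{i\in T}v_i\big(\varphi(X_i)-\mathrm E\varphi(N)\big)$$
is a function of $\mathbf Y_T$. Put $G=V^TV+(\kappa-1)\sum_{i\in T}v_iv_i^T$, and let $\mathbf W$ be the same statistic evaluated at $\mathbf N$. Then $\mathbf W$ is independent of $\Theta$, with zero mean and covariance at most $G$. Taylor's theorem gives $\mathbf U=G\Theta+\mathbf W+\mathbf R$, where
$$\mathbf R=\sum_{i\in T}v_i\left((\varphi'(N_i)-\kappa)S_i+O(S_i^2)\right).$$
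The terms linear in $S_i$ are uncorrelated, so
$$\mathrm E\|\mathbf R\|^2=O\Big(\sum_i\|v_i\|^4+\big(\sum_i\|v_i\|^3\big)^2\Big)=O(1/n).$$
The estimate $(I+G)^{-1}\mathbf U$ has error $(I+G)^{-1}(\Theta-\mathbf W-\mathbf R)$, whose second moment is at most $(I+G)^{-1}+o(1)I$. Since $G$ is bounded, the claim follows. The case $\kappa=F<\infty$ follows by uniform continuity in $\kappa$. ∎

### E. Proof of Lemma 4

Let $\mathbf X^{(s)}$ have components $\sqrt s\,\Theta+N_i$, $i\le m$. It is equivalent to the pair consisting of $\sqrt s\,\Theta+\bar N$, where $\bar N$ is the average noise, and the differences $(N_i-\bar N)_i$. Applying (1) conditionally on these differences gives
$$I(\Theta;\mathbf X^{(t)})=\frac12\int_0^t\mathrm E\left[\mathrm E[\Theta|\mathbf X^{(s)}]^2\right]\frac{ds}s.\tag{11}$$
We bound the integrand with the test variable $U=\sum_i\rho_{2s}(X_i^{(s)}+\sqrt sZ_i)$. The conditional expectation of $\Theta$ given $X_i^{(s)}+\sqrt sZ_i$ is $\sqrt s\rho_{2s}$, so $\mathrm E[\Theta U]=m\sqrt sF_{2s}$.

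Given $\Theta=\theta$, the summands of $U$ are independent with mean
$$r(\theta)=\int\rho_{2s}(y)f_s(y-\sqrt s\theta)\,dy .$$
We have $\mathrm Er(\Theta)=0$ and $r'(\theta)=\sqrt s\,\mathrm E[\rho_{2s}(N^{(s)}+\sqrt s\theta)\rho_s(N^{(s)})]$. The Gaussian Poincaré inequality and the Cauchy–Schwarz inequality give
$$\mathrm Er(\Theta)^2\le\mathrm Er'(\Theta)^2\le sF_sF_{2s}.$$
Hence $\mathrm EU^2\le mF_{2s}(1+msF_s)$. For $s\le t$ we obtain with (2)
$$\frac1s\mathrm E\left[\mathrm E[\Theta|\mathbf X^{(s)}]^2\right]\ge\frac{(\mathrm E\Theta U)^2}{s\,\mathrm EU^2}\ge\frac{mF_{2s}}{1+2m\Delta(t)}.$$
Inserting this into (11) and using $\int_0^tF_{2s}\,ds=\Delta(2t)\ge\Delta(t)$ completes the proof. ∎

### F. Proof of Theorem 1 and Corollary 1

Apply part 1) of Proposition 1 with $\lambda=1$ and $t=\gamma/n$. Then $w_i\le1+\varepsilon+(1+2b)F_tp_i$, and by (2),
$$\sum_iF_tp_i\|v_i\|^2\le MtF_t\le2M\Delta(t).$$
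Since $\ln\det(B+D)\le\ln\det B+\operatorname{tr}D$ for $B\succeq I$ and $D\succeq0$, we get
$$I(\mathbf S;A\mathbf X)\le\tfrac12\ln\det(I+V^TV)+\tfrac12\varepsilon\gamma+(2+2b)M\Delta(\gamma/n).\tag{12}$$
Together with the first claim of Lemma 3, this proves the theorem.

For the corollary, put $\mathbf Y=V^T\mathbf X$. The advantage of $A$ over the PCA is at most
$$I(\Theta;A\mathbf X|\mathbf Y)=\min_{Q}\mathrm E\,D\left(P_{A\mathbf X|\Theta,\mathbf Y}\,\|\,Q_{A\mathbf X|\mathbf Y}\right).$$
Insert the kernel $Q$ which is optimal for Gaussian $\Theta$. The divergence is non-negative, so its expectation is at most $C_0$ times the one for Gaussian $\Theta$. The latter is the advantage of the system $(A\mathbf X,\mathbf Y)$ over the PCA. This system has at most $M+d\le2M$ outputs, so Theorem 1 applies. ∎

### G. Proof of Theorem 2

Write $\Delta=\Delta(\gamma/n)=I(\mathbf S;X_1)$, which tends to zero by (2).

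1) Lemma 3 and (12) with $M=1$ give $I(\mathbf S;V^T\mathbf X)\to\frac12\ln(1+\gamma)$. Lemma 3 with $T=\{1,\dots,n\}$ gives $\liminf I(\mathbf S;\mathbf X)\ge\frac12\ln(1+\gamma F)$. If $F<\infty$, Proposition 1 with $\lambda=0$ and $t\to0$ gives the matching upper bound.

2) Sufficiency is Theorem 1. For necessity, suppose that $M\Delta\ge2c>0$ along a subsequence.

If $F<\infty$, then $M/n\ge4c/(\gamma F)$ by (2). Lemma 3 with $|T|=M-1$ and $\kappa=F>1$ shows that $I(\mathbf S;\mathbf Y_T)$ eventually exceeds $\frac12\ln(1+\gamma)$ by a constant.

If $F=\infty$, then $n\Delta\ge\gamma F_{\gamma/n}/2\to\infty$. Let $m=\lfloor c/\Delta\rfloor$ and $T=\{1,\dots,m\}$. Then $m\le M-1$, $m/n\to0$, and $m\Delta\to c$. By Lemma 4, $I_m=I(\Theta;X_T)$ is bounded away from zero, where $X_T=(X_i)_{i\in T}$.

From $\mathbf Y_T$ we can compute the rescaled average $\Theta+\Xi$ of the other sensors. Here $\Xi$ is independent of $(\Theta,X_T)$ and has variance $n/(\gamma(n-m))$. The conditional entropy power inequality and the Gaussian maximum entropy bound give
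$$I(\Theta;\Theta+\Xi|X_T)\ge\tfrac12\ln\left(1+e^{2h(\Theta|X_T)-2h(\Xi)}\right)\ge\tfrac12\ln\left(1+e^{-2I_m}\gamma(1-m/n)\right).$$
By the chain rule, $I(\mathbf S;\mathbf Y_T)\ge\frac12\ln(e^{2I_m}+\gamma(1-m/n))$. This again exceeds $\frac12\ln(1+\gamma)$ by a constant.

3) If $M/n\to1$, apply Lemma 3 with $|T|=M-1$ and $\kappa=F$. For the converse, fix $\varepsilon<F-1$ and choose $\lambda>0$ so small that
$$c=\lambda(F-1-\varepsilon)-2\lambda^2bF>0.$$
Letting $t\to0$ in Proposition 1 gives $w_i\le F-cq_i$. Since $\sum_iq_i\ge n-M$,
$$I(\mathbf S;A\mathbf X)\le\tfrac12\ln\big(1+\gamma F-c\gamma(1-M/n)\big).$$
As $I(\mathbf S;\mathbf X)\to\frac12\ln(1+\gamma F)$, the loss can vanish only if $M/n\to1$. ∎

### H. Proof of Theorem 3

Letting $t\to0$ in part 2) of Proposition 1 gives $I(\mathbf S;A\mathbf X)\le\Phi(M)$. Together with Lemma 3 for $T=\{1,\dots,n\}$, this yields $I(\mathbf S;\mathbf X)=\Phi(n)+o(1)$ for weak signals.

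Now take a maximizer of the program defining $\Phi(M)$. The vectors $p\in[0,1]^n$ with the same values of $\sum_ip_i$ and $\sum_ip_iv_iv_i^T$ are all maximizers. They form a polytope cut out of the cube by $d(d+1)/2+1$ linear equations, so a vertex has at most this many fractional entries.

We set these entries to zero, along with at most $d$ further ones, and obtain the indicator of a set $T$ with $|T|\le M-d$. Each change lowers the objective by at most $(F-1)\gamma/(2n)$. Lemma 3 with $\kappa=F$ then gives $I(\mathbf S;\mathbf Y_T)\ge\Phi(M)-o(1)$.

In the equal-gain model, $\Phi(M)=\frac12\ln(1+\gamma+\gamma(F-1)M/n)$, which gives (7). This completes the proof. ∎
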